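# On the Exchange Rate Between Measurement and Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who can predict an outcome perfectly may still not know how to improve it. Liu, Barocas, Kleinberg and Levy formalized this in a model of latent states, measurements and actions, and showed that the outcome is rarely the best thing to measure. This raises a quantitative question: how much must be measured in order to act, and how much intervention does each measurement save?

We determine the worst-case answer for independent states, up to constant factors, for every measurement budget and every base rate from $1/2$ to $2^{-n}$. For a balanced outcome of $n$ states, $B$ binary measurements reduce the number of states that must be changed to $\Theta(\sqrt n+n/(B+1))$. For monotone outcomes of fair bits we find the exact further logarithmic saving. That curve has the Kahn–Kalai–Linial coalition theorem at one end and concentration of measure at the other. Prediction is complete after one bit, while the return to measurement for action continues up to order $\sqrt n$ bits.

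## 1 Introduction

Risk scores are used to direct help to students, patients and job seekers. Consider a college that knows exactly which students will drop out, but not why. It can offer each of them every form of support, at great expense. Or it can learn more about each student and offer only a few. Measurement and intervention are substitutes, and the college needs to know the rate at which one replaces the other.

Liu et al. [1] give a model in which to ask this. For actions that change one latent state, they characterize when measuring the outcome maximizes the value of acting: a single action must work for everyone. They suggest designing several actionable risk factors in its place. Their results do not say how many are needed, or what they can achieve when an individual needs several interventions at once.

Suppose there are $n$ independent states and the good outcome has probability at least $2^{-r}$. Let $K$ be the worst-case number of states per individual that a planner with $B$ binary measurements must change to give nearly everyone the good outcome. Let $K^\uparrow$ be the same quantity for monotone outcomes of fair bits. Our main results are that, for all $B\ge0$ and $1\le r\le n$,

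$$K\asymp \sqrt{nr}+\frac{nr}{B+r},\qquad\qquad K^\uparrow\asymp\sqrt{nr}+n\,\frac{\log\big(1+\frac{r}{B+1}\big)}{\log\big(2+\frac{nr}{(B+1)^2}\big)} .$$

The ends of these curves are classical. With full information, concentration of measure gives $\sqrt{nr}$ [2, 3]. With no information and $r=1$, Kahn, Kalai and Linial (KKL) give $n/\log n$ for monotone outcomes [4]. Our contribution is the dependence on $B$, which to our knowledge had not been determined.

Section 2 sets out the model and Section 3 works through an example. Section 4 proves both formulas and translates them into action value. Section 5 discusses related work and the origins of the techniques.

## 2 Model

We use the four elements of [1]. Unlike [1], we assume independent states and allow an action to change several of them.

- *States.* $X=(X_1,\dots,X_n)$ has independent coordinates. Each takes finitely many values, all with positive probability. The states are *fair bits* if $X$ is uniform on $\{0,1\}^n$.
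- *Outcome.* $Y=Y(X)\in\{0,1\}$ is a known function, and $1$ is the good value. *Monotone* means nondecreasing in every coordinate.
- *Measurements.* The planner chooses and observes $B$ arbitrary Boolean functions of $X$, written $M=(M_1,\dots,M_B)$.
- *Actions.* An action $a$ assigns fixed values to a set of $|a|$ states, at cost $c|a|$. It turns $x$ into $x^a$, and we write $Y^a=Y(X^a)$.

### 2.1 Prediction value and action value

Under 0–1 loss, the single measurement $M=Y$ already has maximal prediction value. For intervention, a policy maps the observed value of $M$ to an action, and the *action value* is

$$V^{\rm act}(M)=\max_{a(\cdot)}\ \big\{\mathbb P(Y^{a(M)}=1)-\mathbb P(Y=1)-c\,\mathbb E|a(M)|\big\}.$$

It is at most $\mathbb P(Y=0)$.

### 2.2 Intervention task and action size

Fix a failure tolerance $\varepsilon\in(0,1/10]$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$. Logarithms are natural unless a base is shown.

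**Definition 1.** $Y$ is **$(B,k)$-actionable** if some $B$ measurements and some policy using actions of size at most $k$ achieve $\mathbb P(Y^{a(M)}=1)\ge1-\varepsilon$.

Equivalently, there is a *menu* of $2^B$ actions of size at most $k$ such that, with probability at least $1-\varepsilon$, one of them gives $Y^a=1$. Indeed, the range of a policy is such a menu. Given a menu, one measures the index of the first action that would work. This generalizes the pivotal measurement of [1].

**Definition 2.** For integers $B\ge0$ and $1\le r\le n$, let $K=K(n,B,r)$ be the least $k$ such that every outcome of $n$ independent states with $\mathbb P(Y=1)\ge2^{-r}$ is $(B,k)$-actionable. Define $K^\uparrow\le K$ in the same way for monotone outcomes of fair bits.

Some assumption on dependence is needed. If all states equal one fair bit and $Y$ is their majority, half the population needs $n/2$ changes whatever is measured.

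## 3 Illustrative example with groups of latent states

Split $n=mw$ fair bits into $m=2^w$ blocks of size $w$. Think of a block as a need that can be met in $w$ ways, and call it *empty* if all its bits are $0$. Let $Y=1$ when no block is empty. This is the dual of the tribes function [5], and $1/4\le\mathbb P(Y=1)\le1/e$.

**Measuring the outcome.** An action of size $k$ helps only if it touches an empty block, which has probability at most $k/m$. Applying it on $\{Y=0\}$ costs at least $ck/2$. So at $c=2/m$ we have $V^{\rm act}(Y)=0$.

**Measuring for action.** For $B\le w$, divide the blocks into $2^B$ equal batches. Measure which batch holds the first empty block, reporting any batch if there is none. Then set one bit to $1$ in every block of that batch. This helps everyone with exactly one empty block, an event of probability at least $1/e$. At the same cost $c=2/m$, we get $V^{\rm act}(M)\ge 1/e-2^{1-B}$.

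Here every bit halves the intervention, because a typical individual has few unmet needs. The rate is slower when many needs must be met together. For any balanced monotone outcome and any division into $m$ equal blocks, concentration of measure shows that treating $O(\sqrt m)$ blocks usually suffices. Naming them takes $O(\sqrt m\log m)$ bits, and treating them changes $O(n/\sqrt m)$ states. This suggests a tradeoff near $kB=n$. The next section finds its exact order.

## 4 Main results: Boolean outcome functions

For $h\ge0$ let $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. A *density* is a nonnegative function of mean $1$. We use three standard facts [3, Chapters 4–5].

- **(F1)** For independent variables, $\operatorname{Ent}(h)\le\sum_i\mathbb E\operatorname{Ent}_i(h)$, where $\operatorname{Ent}_i$ is taken in the $i$th variable alone.
- **(F2)** Under any probability measure, $\operatorname{Ent}(h)\ge\mathbb E[h\varphi]-\mathbb Eh\cdot\log\mathbb Ee^{\varphi}$ for every $\varphi$.
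- **(F3)** For a Bernoulli$(p)$ variable, $\operatorname{Ent}(v^2)\le p(1-p)\frac{\log(1-p)-\log p}{1-2p}\,(v(1)-v(0))^2$, with the limiting value at $p=1/2$. The coefficient is at most $\sqrt{p(1-p)}$, since the logarithmic mean dominates the geometric mean.

### 4.1 Measurement and action for arbitrary outcomes

We build the menu by sampling from a distribution on actions. Let $\mathcal A$ be the set of all actions. For a monotone outcome of fair bits we may instead let $\mathcal A$ consist of the actions that only assign $1$'s. Fix $\eta\in(0,1]$, and for a distribution $Q$ on $\mathcal A$ put

$$F_Q(x)=\sum_{a}Q(a)\,e^{-\eta|a|}\,Y(x^a).$$

For $q\in(0,1/2]$, call $g=F_Q^q/\mathbb EF_Q^q$ a **$q$-optimal density** if $Q$ maximizes $\mathbb EF_Q^q$. Small $q$ rewards distributions that help nearly everyone. Let $X^{(i)}$ be $X$ with coordinate $i$ resampled independently, and put

$$I(g)=\tfrac12\sum_i\mathbb E\big[(g(X)-g(X^{(i)}))(\log g(X)-\log g(X^{(i)}))\big].$$

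The following proposition reduces the design of measurements to a bound on the entropy of these densities.

**Proposition 4.1 (Construction of actionable measurements).** *Suppose $\mathbb P(Y=1)\ge e^{-\rho}$, where $\rho\ge1$, and let $b\ge2\rho$.*

*(a) Every $q$-optimal density $g$ is positive, satisfies $\mathbb Eg(X^a)\le e^{q\eta|a|}$ for all $a\in\mathcal A$, and has $I(g)\le4q^2\eta n$.*

*(b) Suppose $\operatorname{Ent}(g)\le q^2b^2/\rho$ for every $q\in(0,1/2]$ and every $q$-optimal $g$. Then $Y$ is $(B,k)$-actionable whenever $B\ge24b/\varepsilon$ and $k\ge16b/(\varepsilon\eta)$.*

*Proof.* (a) Let $Q$ be a maximizer and $F=F_Q$. Some action in $\mathcal A$ overwrites all states and always succeeds. If $F$ had a zero, mixing in this action with small weight $t$ would gain order $t^q$ and lose $O(t)$. So $F>0$.

Given $a\in\mathcal A$, let $Q'$ be the law of the action "apply $a$, then a sample from $Q$". Sizes are subadditive, so $F_{Q'}(x)\ge e^{-\eta|a|}F(x^a)$. First-order optimality gives $\mathbb E[F^{q-1}(F_{Q'}-F)]\le0$. Hence

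$$\mathbb E[F(X)^{q-1}F(X^a)]\le e^{\eta|a|}\,\mathbb EF^q. \tag{1}$$

This says that $F(X^a)/F(X)$ has mean at most $e^{\eta|a|}$ under the density $g$. Jensen's inequality for the $q$th power gives $\mathbb Eg(X^a)\le e^{q\eta|a|}$.

Write $F'=F(X^{(i)})$. Averaging (1) over the actions $[X_i\leftarrow z]$ gives $\mathbb E[F^{q-1}F']\le e^\eta\,\mathbb EF^q$. When $\mathcal A$ only assigns $1$'s, $F$ is monotone, and the same bound follows from $[X_i\leftarrow1]$. The pair $(F,F')$ is exchangeable, so

$$\tfrac12\mathbb E\big[(F-F')(F'^{\,q-1}-F^{q-1})\big]\le(e^\eta-1)\,\mathbb EF^q\le2\eta\,\mathbb EF^q .$$

For $s,t>0$ we also have

$$(s^q-t^q)(\log s^q-\log t^q)\le\tfrac{q^2}{1-q}(s-t)(t^{q-1}-s^{q-1}).$$

To check this, scale to $s=e^y$, $t=e^{-y}$ with $y\ge0$, and multiply $\sinh(qy)\le q\sinh y$ by $(1-q)y\le\sinh((1-q)y)$. So each coordinate contributes at most $4q^2\eta$ to $I(g)$.

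(b) Put $W_Q(q)=q^{-1}\log\mathbb EF_Q^q$ and $W=\max_QW_Q$. The function $W$ is continuous. If $Q$ is optimal at $q$, differentiation gives
$$W_Q'(q)=\operatorname{Ent}(g)/q^2\le b^2/\rho.$$
Since $W\ge W_Q$ with equality at $q$, the upper left derivative of $W$ is everywhere at most $b^2/\rho$. So $W(q)-qb^2/\rho$ is nonincreasing. At $q_0=\rho/b$ the empty action shows $W(q_0)\ge-b$. Therefore $W(q)\ge-2b$ for all $q\le q_0$.

Take $\theta=8b/\varepsilon$, $q=1/\theta\le q_0$, and $Q$ optimal at $q$. Then $\mathbb EF_Q^q\ge1-\varepsilon/4$. Since $F_Q\le1$, Markov's inequality for $1-F_Q^q$ shows that $F_Q(X)\ge e^{-\theta}$ with probability at least $1-\varepsilon/2$.

Fix $x$ with $F_Q(x)\ge e^{-\theta}$. Actions of size above $2\theta/\eta$ contribute at most $e^{-2\theta}$ to $F_Q(x)$. So, with probability at least $e^{-\theta}/2$, a sample from $Q$ succeeds on $x$ and has size at most $2\theta/\eta\le k$. The chance that none of $2^B\ge e^{2\theta}$ independent samples does so is at most $\exp(-e^\theta/2)\le\varepsilon/2$. Replace oversized samples by the empty action. Some realization is then the required menu. ∎

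For lower bounds we need outcomes for which each small action helps very few members of some large group.

**Definition 3.** $Y$ is **$(b,k)$-resistant** if $\mathbb P(Y=1)\ge1/2$ and some event $D$ with $\mathbb P(D)\ge0.4$ satisfies $\mathbb P(D\cap\{Y^a=1\})\le e^{-b}$ whenever $|a|\le k$.

**Proposition 4.2 (Outcomes that resist intervention).** *There are absolute constants $N_0,\gamma>0$ such that, for $N\ge N_0$ and $b\ge1$, there are $(b,k)$-resistant outcomes of $N$ fair bits with*

*(i) $k=\gamma\sqrt N$ and $Y$ monotone;*

*(ii) $k=\gamma N/b$, if $b\le\gamma\sqrt N$;*

*(iii) $k=\gamma N/(b\log(2+N/b^2))$ and $Y$ monotone, if $b\le\gamma\sqrt N$.*

*Proof.* Each construction uses a sum $Z$ of i.i.d. terms, with $\operatorname{Var}Z=\sigma^2$. Choose $N_0$ and a constant $A$ large, and then $\gamma$ small. By the Berry–Esseen theorem, the distribution function of $Z$ will be within $0.01$ of that of a normal variable with the same mean and variance.

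Let $z$ be least with $\mathbb P(Z\le z)\ge1/2$. Put $Y=\mathbf 1\{Z\le z\}$ and $D=\{Z>z+\sigma/10\}$. Then $\mathbb P(D)\ge1/2-0.04-0.02$. It remains to show that the drop $\Delta=Z(X)-Z(X^a)$ exceeds $\sigma/10$ with probability at most $e^{-b}$.

(i) Let $Z$ count the zeros. Then $\sigma=\sqrt N/2$ and $\Delta\le|a|$.

(ii) Take $m=\lceil Ab^2\rceil$ disjoint blocks of size $w=\lfloor N/m\rfloor\ge2$. Let $S_j=w^{-1/2}\sum_{i\in\text{block }j}(2X_i-1)$ and $Z=\sum_jS_j^2$. The outcome thus asks that $m$ indices stay near their set points. We have $\operatorname{Var}(S_j^2)=2-2/w\ge1$ and $\mathbb ES_j^6\le15$, so Berry–Esseen applies and $\sigma\ge\sqrt m$.

Suppose $a$ overwrites a fraction $v$ of block $j$. Write $S_j=U+R$, where $R$ is the overwritten part and is replaced by a constant $t$. The drop in this block is $\Delta_j=2U(R-t)+R^2-t^2$. The variables $U$ and $R$ are independent, with $\mathbb Ee^{\lambda U}\le e^{\lambda^2/2}$ and $\mathbb Ee^{\lambda R}\le e^{v\lambda^2/2}$. Hence

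$$\mathbb Ee^{\Delta_j/8}\le\mathbb Ee^{(R-t)^2/32+(R^2-t^2)/8}\le\mathbb Ee^{3R^2/16}\le(1-3v/8)^{-1/2}\le e^{v}.$$

The third step uses $e^{\alpha R^2}=\mathbb E_Ge^{\sqrt{2\alpha}RG}$ for a standard normal $G$. Multiplying over blocks gives $\mathbb P(\Delta>\sigma/10)\le\exp(|a|/w-\sqrt m/80)$. This is at most $e^{-b}$ when $|a|\le w\sqrt m/160$, and $w\sqrt m\gtrsim N/b$.

(iii) Take $m=\lfloor N/w\rfloor$ disjoint blocks of size $w$, where $w$ is largest such that $\lambda=m2^{-w}\ge Ab^2$. Increasing $w$ by one reduces $m$ by a factor of at most $4$, so $\lambda\le8Ab^2$. Also $2^w\le N/b^2$. Let $Z$ count the empty blocks, so that $\sigma^2\ge\lambda/2$.

The drop is at most the number of empty blocks touched by $a$. Thus $\mathbb Ee^\Delta\le\exp(2|a|2^{-w})$. For $|a|\le2^w\sigma/40$ we get $\mathbb P(\Delta>\sigma/10)\le e^{-\sigma/20}\le e^{-b}$. Finally, $2^w\sigma\ge m/\sqrt{2\lambda}\gtrsim N/(wb)$. ∎

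Together, the two propositions give the first law.

**Theorem 4.3 (Exchange rate for arbitrary outcomes).** *For all $B\ge0$ and $1\le r\le n$,*
$$K(n,B,r)\asymp\sqrt{nr}+\frac{nr}{B+r}.$$
*The lower bound holds already for fair bits.*

*Proof.* *Upper bound.* If $\varepsilon B/24<2r$, use $K\le n$. Otherwise put
$$\rho=r,\qquad b=\min\{\varepsilon B/24,\,2\sqrt{nr}\},\qquad \eta=b^2/(4nr).$$
By Jensen's inequality, $\operatorname{Ent}_i(g)$ is at most the covariance of $g$ and $\log g$ in coordinate $i$. So (F1) and Proposition 4.1(a) give $\operatorname{Ent}(g)\le I(g)\le q^2b^2/r$ for every $q$-optimal $g$. Part (b) gives $K\le64nr/(\varepsilon b)$.

*Lower bound.* The conjunction of $r$ fair bits shows that $K^\uparrow\ge r/2$. Put $N=\lfloor n/r\rfloor$ and $b=8(B+r+3)/r$. Given a $(b,k)$-resistant outcome of $N$ states, let $Y$ be the conjunction of $r$ independent copies, ignoring any leftover states. Then $\mathbb P(Y=1)\ge2^{-r}$. We claim that $Y$ is not $(B,rk/8)$-actionable.

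Let $E$ be the event that $D$ occurs in at least $r/4$ copies. The expected fraction of such copies is at least $0.4$, so $\mathbb P(E)\ge0.2$. An action of size at most $rk/8$ changes more than $k$ states in at most $r/8$ copies. To succeed on $E$, it must therefore succeed in at least $r/8$ copies in which $D$ occurs and it changes at most $k$ states.

A union bound over the menu and over sets of copies bounds the probability of success on $E$ by $2^{B+r}e^{-br/8}\le e^{-3}$. The failure probability is at least $0.2-e^{-3}>\varepsilon$, which proves the claim.

Proposition 4.2(i) now gives $K^\uparrow\gtrsim\sqrt{nr}$. When $N<N_0$, this follows from $K^\uparrow\ge r/2$ instead. If $N\ge N_0$ and $b\le\gamma\sqrt N$, parts (ii) and (iii) give

$$K\gtrsim\frac{nr}{B+r},\qquad K^\uparrow\gtrsim\frac{nr}{(B+r)\log\big(2+\frac{nr}{(B+r)^2}\big)}. \tag{2}$$

In the remaining cases $nr/(B+r)\lesssim\sqrt{nr}$, so (2) still holds. ∎

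### 4.2 Measurement and action for monotone outcomes

We now take fair bits. For a function $h$ on the cube, let $h^i$ be $h$ evaluated with bit $i$ flipped, and let $h_T$ be $h$ evaluated with the bits in $T$ set to $1$. Put

$$H(g)=\tfrac12\sum_i\mathbb E\big(\sqrt g-\sqrt{g^i}\big)^2 .$$

The logarithmic Sobolev inequality states that $\operatorname{Ent}(g)\le H(g)$. The main technical step gains a logarithmic factor when no action raises the mean of $g$ quickly. By Proposition 4.1(a), optimal densities have this property.

**Proposition 4.4 (Entropy bound).** *Let $q,\eta\in(0,1]$. Let $g$ be a monotone density on $\{0,1\}^n$ with $H(g)\le2q^2\eta n$ and $\mathbb Eg_T\le e^{q\eta|T|}$ for all $T$. Then*
$$\operatorname{Ent}(g)\le\frac{100\,q^2\eta n}{\log(e/\eta)}.$$

The proof passes to an auxiliary density that has small coordinate biases and satisfies its own logarithmic Sobolev inequality. We then show that such a density loses its entropy quickly under noise.

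*Proof.* For a positive density $f$, write $\mathbb E_f$, $\mathbb P_f$ and $\operatorname{Ent}_f$ for expectation, probability and entropy under $f$. Put
$$\mathcal E_f(v)=\tfrac12\sum_i\mathbb E\big[\sqrt{ff^i}\,(v-v^i)^2\big].$$
Say that $f$ satisfies $\mathrm{LS}(C)$ if $\operatorname{Ent}_f(v^2)\le C\,\mathcal E_f(v)$ for all $v$. By (F1) and (F3), positive product densities satisfy $\mathrm{LS}(1)$. The case $f\equiv1$ gives $\operatorname{Ent}(g)\le H(g)$, which settles $\eta\ge e^{-32}$.

So write $\eta=e^{-32\beta}$ with $\beta\ge1$. We may assume $g>0$: since $H$ is convex, $(1-t)g+t$ satisfies the hypotheses, and we can let $t\downarrow0$.

**Step 1: the auxiliary density.** Over sets $T\subseteq[n]$ and densities $f$ on $\{0,1\}^{[n]\setminus T}$, maximize
$$\Phi(T,f)=\beta\,\mathbb E[f\log g_T]-H(f)+\tfrac14\operatorname{Ent}(f)-\beta q\eta|T|.$$
Let $(T,f)$ attain the maximum $\Phi^*$. Comparison with $(\varnothing,g)$ gives the first inequality below. The second follows from (F2) and the bound on $\mathbb Eg_T$.

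$$\beta\operatorname{Ent}(g)-H(g)\le\Phi^*\le(\beta+\tfrac14)\operatorname{Ent}(f)-H(f). \tag{3}$$

We may take $f$ monotone. Indeed, sort the two values of $f$ on every edge in one direction. This preserves entropy and does not increase $H$. It does not decrease the first term of $\Phi$, because $g_T$ is monotone. So a maximizer for this $T$ with the largest $\mathbb E[f\sum_iX_i]$ is monotone.

Also $u=\sqrt f$ is positive. Otherwise, raise $u$ to a small value $t$ at a zero adjacent to its support, and renormalize. This lowers $H$ by order $t$ and changes the other terms by $O(t^2\log(1/t))$.

Let $Lu=\sum_i(u-u^i)$, so that $H(f)=\mathbb E[uLu]$. The Lagrange condition is

$$\beta u\log g_T-Lu+\tfrac14u\log f=\Lambda u. \tag{4}$$

Multiplying by $u$ and averaging shows that $\Lambda=\Phi^*+\beta q\eta|T|$. We draw two consequences.

First, let $v\ge0$ with $\mathbb E_fv^2=1$. Expanding the square gives $H(fv^2)=\mathbb E[v^2uLu]+\mathcal E_f(v)$. With (4), this yields
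$$\Phi(T,fv^2)=\Phi^*-\mathcal E_f(v)+\tfrac14\operatorname{Ent}_f(v^2).$$
By maximality, scaling, and $\mathcal E_f(|v|)\le\mathcal E_f(v)$, the density $f$ satisfies $\mathrm{LS}(4)$.

Second, fix $j\notin T$, and let $u_0,u_1$ be the restrictions of $u$ to $x_j=0$ and $x_j=1$. Write $\mathbb Eu_1^2=1+\delta$, with $0\le\delta\le1$. Multiply (4) by $u$ and average over the face $x_j=1$ to get

$$\Phi\Big(T\cup\{j\},\frac{u_1^2}{1+\delta}\Big)=\Phi^*-\beta q\eta+\frac{1+\delta-\mathbb E[u_0u_1]}{1+\delta}-\frac{\log(1+\delta)}4 .$$

Since $\mathbb E[u_0u_1]\le1$, the last two terms total at least $\delta/4$. Maximality and monotonicity now give

$$\tfrac12\mathbb E|f-f^j|=\delta\le\delta_*:=4\beta q\eta. \tag{5}$$

**Step 2: adding noise.** Let $f_t$ solve $\partial_tf_t=\sum_j(f_t^j-f_t)$ with $f_0=f$. It is the density of $U\oplus V$, where $U$ has density $f$ and $V$ is an independent vector of i.i.d. Bernoulli$((1-e^{-2t})/2)$ bits.

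We claim that $f_t$ satisfies $\mathrm{LS}(5)$. Apply (F1) to $v(U\oplus V)^2$ in the two variables $U,V$. Use $\mathrm{LS}(4)$ for translates of $f$, and $\mathrm{LS}(1)$ for translates of the density of $V$. Each family of translates averages to $f_t$, and $f\mapsto\mathcal E_f(v)$ is concave. This proves the claim.

The function $f-f^j$ is odd in coordinate $j$. Noise in that coordinate multiplies it by $e^{-2t}$, and noise in the others contracts $L^1$. So (5) gives $\frac12\mathbb E|f_t-f_t^j|\le\delta_*e^{-2t}$.

From now on put $u=\sqrt{f_t}$ and $\ell_j=\log(u^j/u)$, so that $\tanh\ell_j=(f_t^j-f_t)/(f_t^j+f_t)$. Symmetrizing under the flip of bit $j$ gives

$$\mathbb E_{f_t}|\tanh\ell_j|\le\delta_*e^{-2t},\qquad-\frac d{dt}\operatorname{Ent}(f_t)=2\sum_j\mathbb E_{f_t}[\ell_j\tanh\ell_j]\le2\sum_j\mathbb E_{f_t}\ell_j^2. \tag{6}$$

Next, $H(f_t)=\sum_i(1-\mathbb E[uu^i])$. Put $z_{ij}=uu^{ij}/(u^iu^j)$, where $u^{ij}=(u^i)^j$. Differentiating, and then flipping bit $j$ in the first term, gives

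$$-\frac d{dt}H(f_t)=\sum_{i,j}\mathbb E\Big[\frac{u^i}{u}(u^j)^2-uu^i\Big]=\sum_{i,j}\mathbb E\big[uu^i(z_{ij}-1)\big].$$

Flipping bit $i$ preserves $uu^i$ and inverts $z_{ij}$. Also $z+1/z-2\ge(\log z)^2$ and $\log z_{ij}=\ell_j^i-\ell_j$. Therefore

$$-\frac d{dt}H(f_t)=\frac12\sum_{i,j}\mathbb E\big[uu^i(z_{ij}+z_{ij}^{-1}-2)\big]\ge\sum_j\mathcal E_{f_t}(\ell_j). \tag{7}$$

**Step 3: comparing the two rates.** Let $s=14\beta$ and $\tau=2\delta_*e^{s-2t}$. Then $\tau\le8\beta e^{-18\beta}\le1$, so $\tanh\tau\ge\tau/2$. By (6) and Markov's inequality, $\mathbb P_{f_t}(|\ell_j|>\tau)\le e^{-s}$.

Take $\varphi=s\mathbf 1\{|\ell_j|>\tau\}$, so that $\mathbb E_{f_t}e^\varphi\le2$. Then $\mathrm{LS}(5)$ and (F2) give
$$5\,\mathcal E_{f_t}(\ell_j)\ge\operatorname{Ent}_{f_t}(\ell_j^2)\ge(s-1)\,\mathbb E_{f_t}\ell_j^2-s\tau^2 .$$
Sum over $j$, apply (6) and (7), and integrate over $t\ge0$. Since $f_t\to1$,
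$$H(f)\ge\frac{s-1}{10}\operatorname{Ent}(f)-\frac s5\,n\delta_*^2e^{2s}.$$
Here $(s-1)/10\ge\beta+1/4$. The subtracted term is at most $45\beta^3e^{28\beta}q^2\eta^2n\le q^2\eta n$, because $45\beta^3\le e^{4\beta}$. So (3) gives
$$\beta\operatorname{Ent}(g)\le H(g)+q^2\eta n\le3q^2\eta n.$$
Since $\log(e/\eta)\le33\beta$, the proposition follows. ∎

This logarithm is exactly what monotonicity saves.

**Theorem 4.5 (Exchange rate for monotone outcomes).** *For all $B\ge0$ and $1\le r\le n$, with $B'=B+1$,*
$$K^\uparrow(n,B,r)\asymp\sqrt{nr}+n\,\frac{\log(1+r/B')}{\log(2+nr/B'^2)} .$$
*In particular, for $r=1$ and $1\le B\le\sqrt n$ the order is $n/(B\log(2+n/B^2))$.*

*Proof.* *Upper bound.* For $\xi\in(0,1]$ let $\eta(\xi)=\xi\log(e/\xi)/400\le1$. Since $\eta(\xi)\le\sqrt{e\xi}$, we have $\log(e/\eta(\xi))\ge\frac12\log(e/\xi)$. With $\eta=\eta(\xi)$, the conclusion of Proposition 4.4 therefore implies

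$$\operatorname{Ent}(g)\le q^2\xi n/2. \tag{8}$$

Suppose that $\mathbb P(Y=1)\ge e^{-\rho}$, that $\rho\ge1$, and that $2\rho\le b\le\min\{\varepsilon B/24,\,2\sqrt{n\rho}\}$. Use Proposition 4.1 with actions that only assign $1$'s, and with $\eta=\eta(\xi)$ for $\xi=b^2/(4n\rho)$.

Every $q$-optimal $g$ is then monotone. The inequality $(\sqrt s-\sqrt t)^2\le\frac14(s-t)\log(s/t)$ gives $H(g)\le I(g)/2$. By part (a), $g$ satisfies the hypotheses of Proposition 4.4. By (8) and part (b), $Y$ is $(B,k)$-actionable with

$$k\lesssim\frac{n\rho}{b\log(4en\rho/b^2)}. \tag{9}$$

If $\varepsilon B/24\ge2r$, take $\rho=r$ and the largest allowed $b$. Then (9) is the claimed bound.

If $\varepsilon B/24<2r$, we first apply one action to everyone. Suppose $\mathbb EY\ge e^{-\rho}$ with $0<\rho\le r$, and put $\eta=\eta(\rho/n)$. Choose $T$ to maximize $\log\mathbb EY_T-\eta|T|$. Comparison with $\varnothing$ gives $|T|\le\rho/\eta\le400n/\log(en/r)$.

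By maximality, $g=Y_T/\mathbb EY_T$ satisfies $\mathbb Eg_S\le e^{\eta|S|}$ for all $S$. Since $g$ is monotone and has only one nonzero value,
$$H(g)=\tfrac12\sum_i\mathbb E|g-g^i|=\sum_i(\mathbb Eg_{\{i\}}-1)\le2\eta n.$$
So (8) with $q=1$ gives $\log(1/\mathbb EY_T)=\operatorname{Ent}(g)\le\rho/2$.

Start from $\rho=r$ and repeat this halving until $\rho\le\rho_*$. Here $\rho_*=\varepsilon B/48$ if that number is at least $1$, and $\rho_*=\varepsilon$ otherwise. The number of rounds is $\lesssim\alpha:=\log(2+r/B')$.

If $\rho_*=\varepsilon$, the accumulated action already succeeds with probability at least $1-\varepsilon$. Otherwise, apply (9) to the resulting outcome with $\rho=\rho_*$ and $b=2\rho_*$, and add the accumulated action to every menu entry. The application of (9) changes $\lesssim n/\alpha'$ further states, where $\alpha'=\log(en/r)$. Together with $K^\uparrow\le n$, this gives
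$$K^\uparrow\lesssim n\min\{1,\alpha/\alpha'\}\le\frac{2n\alpha}{\alpha+\alpha'}.$$
In the present case $\alpha\asymp\log(1+r/B')$ and $\alpha+\alpha'\gtrsim\log(2+nr/B'^2)$, as required.

*Lower bound.* We have already shown that $K^\uparrow\gtrsim\sqrt{nr}$. If $r\le384^2B'$, the second term follows from (2). If $r\ge n/100$, the bound $K^\uparrow\ge r/2\gtrsim n$ suffices. So assume $384^2B'<r<n/100$.

Take $m_w=\lfloor n/(4w)\rfloor$ disjoint blocks of size $4w$. Say that a block *fails* if it has at most $w$ ones. By Hoeffding's inequality this has probability $p_w\le e^{-w/2}$. Choose the least $w$ with $m_wp_w\le r/2$, and write $m=m_w$ and $p=p_w$.

Since $r<n/100$, we have $w\ge2$. Also $p_w\ge p_{w-1}/16$ and $m_w\ge m_{w-1}/4$. Minimality of $w$ therefore gives
$$mp\ge r/128,\qquad w\le3\log(n/r).$$
Let $Y=1$ when no block fails. Then $\mathbb P(Y=1)=(1-p)^m\ge4^{-mp}\ge2^{-r}$.

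A failing block has exactly $w$ ones with conditional probability at least $2/3$, because $\binom{4w}{i-1}\le\frac13\binom{4w}i$ for $i\le w$. Given exactly $w$ ones, any specified $i\le w/2$ bits are all $1$ with probability at least $8^{-i}$. So after those bits are set to $1$, the block still fails with probability at least $2^i\cdot\frac23p\cdot8^{-i}=\frac23p\,4^{-i}$. Assigning other values does no better.

Put $j=\min\{w/2,\ \log_4(r/(384B'))\}$. An action of size at most $mj/2$ changes at most $j$ bits in at least half the blocks. It therefore succeeds with probability at most $\exp(-mp\,4^{-j}/3)\le e^{-B'}$. A menu of $2^B$ such actions succeeds with probability at most $1/e$. Hence
$$K^\uparrow\ge\frac{mj}2\gtrsim n\min\Big\{1,\frac{\log(r/B')}{\log(n/r)}\Big\}\gtrsim n\,\frac{\log(1+r/B')}{\log(2+nr/B'^2)}.\qquad∎$$

### 4.3 Prediction and action compared

The two theorems determine the order of the highest per-state cost at which $B$ measurements guarantee nearly maximal action value. They also locate outcome prediction on the curves.

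**Corollary 4.6 (Critical cost of action).**

*(a) If $c\le\varepsilon/K$, every outcome with $\mathbb P(Y=1)\ge2^{-r}$ has $B$ measurements with $V^{\rm act}(M)\ge\mathbb P(Y=0)-2\varepsilon$.*

*(b) If $c\ge1/K$, some such outcome has $V^{\rm act}(M)<\mathbb P(Y=0)-\varepsilon$ for every choice of $B$ measurements.*

*(c) Both statements hold for monotone outcomes of fair bits with $K^\uparrow$ in place of $K$. For these outcomes, adding $Y$ to a measurement set never raises the best success probability attainable with actions of size at most $k$.*

*Proof.* Part (a) follows from Definition 2. For (b), take an outcome that is not $(B,K-1)$-actionable, and suppose some policy has $\mathbb E[Y^{a(M)}-c|a(M)|]\ge1-\varepsilon$. Actions of size at least $K$ contribute nothing positive to this expectation. Replacing them by the empty action gives success probability at least $1-\varepsilon$, a contradiction.

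The same arguments apply to $K^\uparrow$. For monotone $Y$ we may assume that actions only assign $1$'s. The action chosen on $\{M=m,\,Y=0\}$ then also succeeds on $\{M=m,\,Y=1\}$, so the policy can ignore $Y$. ∎

At base rate $1/2$, a planner who observes only the outcome must therefore change order $n$ states in the worst case, or order $n/\log n$ for monotone outcomes of fair bits. In both classes, order $\sqrt n$ measurements are necessary and sufficient to reach the fully informed order $\sqrt n$.

## 5 Further Related Work

**The value of information.** Krause and Guestrin [6] study algorithms for choosing observations in graphical models. Perdomo [7] compares better prediction with wider access to a fixed intervention. Our question concerns which of many interventions to apply, uniformly over outcome functions.

**Coalitions and concentration.** For monotone outcomes, $B=0$ is the coalition problem of Ben-Or and Linial [5]. It was studied by KKL [4] and, for rare outcomes, by Bourgain, Kahn and Kalai [8]. Our monotone hard instances descend from tribes [5] and from the conjunctions in [8]. Chattopadhyay and Gurumukhani [9] treat general alphabets, with a fixed coalition that sees all other inputs. The fully informed planner corresponds to a strongly adaptive adversary [10], for which Etesami, Mahloujifar and Mahmoody [11] give an algorithm attaining the concentration bound. Gillott [12] extends concentration on the cube from Hamming balls to well-spread families of perturbations.

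**Techniques.** Differentiating a norm in its exponent is Gross's method [13]. Proposition 4.1 is a variational form of the argument for reverse hypercontractivity [14, 15], followed by random covering. The upper bound in Theorem 4.3 can also be derived from the inequality of Mossel, Oleszkiewicz and Sen [15]. Liu, van Handel and Verdú [16] earlier used that inequality in place of concentration.

In Proposition 4.4, Step 1 uses extremizers of logarithmic Sobolev functionals, in the tradition of Rothaus [17], together with the ground-state transformation. Step 2 is a discrete calculation in the style of Bakry and Émery [18]. Step 3 uses the idea, central to KKL and its extension to Markov chains [19], that a derivative which is rarely large has high energy.

## 6 Conclusion

For independent states, measurement and intervention are multiplicative substitutes in the worst case. When $r\le B\le\sqrt{nr}$, doubling the measurement budget halves the required action size, up to constants. Monotone outcomes of fair bits save a further logarithmic factor and no more. The measurements that attain these rates are themselves predictions: they predict which entry of a menu of actions would work.

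The results assume a known outcome function and unrestricted binary measurements, and the proofs do not give an efficient algorithm. A particular outcome can be much easier than the worst case, as Section 3 shows. Natural next questions are how to learn good menus from data and how much dependence among states the two laws tolerate.

## References

[1] L. T. Liu, S. Barocas, J. Kleinberg, K. Levy. On the actionability of outcome prediction. AAAI, 2024.

[2] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[4] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.

[5] M. Ben-Or, N. Linial. Collective coin flipping. In *Randomness and Computation*, 1989.

[6] A. Krause, C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

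[7] J. C. Perdomo. The relative value of prediction in algorithmic decision making. ICML, 2024.

[8] J. Bourgain, J. Kahn, G. Kalai. Influential coalitions for Boolean functions I: Constructions. *Theory of Computing*, 2024.

[9] E. Chattopadhyay, M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401.

[10] S. Goldwasser, Y. T. Kalai, S. Park. Adaptively secure coin-flipping, revisited. ICALP, 2015.

[11] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA, 2020.

[12] B. Gillott. A generalisation of the concentration-of-measure phenomenon with applications to intersection problems. arXiv:2606.30351.

[13] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[14] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[15] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.

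[16] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

[17] O. S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators. *J. Funct. Anal.*, 1981.

[18] D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[19] R. O'Donnell, K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *SIAM J. Comput.*, 2013.
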